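# The Final Model of Time-Driven Federated Learning: Sharp Analysis and Aggregation Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-driven synchronous federated learning (T-SFL), the server periodically aggregates models that have received different, time-varying numbers of local iterations. Shao et al. stated a bound on the gradient at the final model, in which the initial error decays as $1/T$ and the other errors stay bounded. We show that this bound fails, even for convex losses, and determine the exponent that replaces it. Suppose that, in each interval, the products of weight and iteration count differ among clients by a factor of at most $\kappa>1$. For smooth convex losses, we prove that the initial error decays as $T^{-2/(\kappa+1)}$, and that the errors due to noise and non-IID data grow at most as $T^{(\kappa-1)/(\kappa+1)}$. No bound on the gradients is assumed. We prove that all three exponents are optimal. In particular, T-SFL can start at the optimum, use exact gradients, and end with an error polynomially large in $T$. Finally, we show that equalized weights with a linearly decaying learning rate remove the effect for every schedule. The final model then attains, without logarithmic loss, the rate known for the averaged iterate of Local SGD.

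## 1 Introduction

Federated learning (FL) trains one model on data held by many edge devices [2]. These devices differ in speed, and the speed of each changes over time. Waiting for every client to complete the same work is therefore costly. The T-SFL framework of Shao et al. [1] fixes the length of each communication interval instead, and aggregates whatever the clients have computed by its end.

Several works study aggregation under unequal work. Ref. [3] shows that plain averaging optimizes a reweighted objective, and proposes the normalization *FedNova*. Ref. [4] uses a similar correction for incomplete updates. Ref. [5] treats arbitrary participation patterns, and [6] optimizes the server weights of a corrected method with unequal local horizons. For equal iteration counts and convex losses, the upper bounds of [7], [8] are matched by the lower bounds of [9], [10].

Without strong convexity, the standard guarantees concern an averaged or best iterate, whereas T-SFL returns the last one. The authors of [11] point out that the upper and lower bounds for Local SGD commonly differ in this respect. The main theorem of [1] does address the final model, for arbitrary weights and iteration counts, but it is not valid as stated. To our knowledge, the worst-case behavior of the final model in this setting has not been determined.

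Our contributions are the following.

- We bound the loss and the gradient of the final model for arbitrary schedules and weights with imbalance at most $\kappa$. The bounded-gradient assumption of [1] is removed, as is a factor $N$ in its mini-batch term. The price of imbalance is a polynomial factor with exponent $\gamma=(\kappa-1)/(\kappa+1)$.
- We prove that $\gamma$ cannot be lowered in any of the three terms of the bound. The examples use a number of clients independent of $T$, and dimension $O(\log T)$.
- We deduce the exact exponent of every rule that weights a client by a positive function of its iteration count and leaves some imbalance. Favoring fast clients, as recommended in [1], makes the exponent worse.
- We prove a final-model guarantee with no error floor and no logarithmic factor for equalized aggregation.

Section 2 gives the background, and Section 3 presents the upper and lower bounds. Section 4 treats the choice of weights. Section 5 gives numerical examples, and Section 6 concludes. Table 1 collects the notation.

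**Table 1. Main notation**

| Notation | Description |
|---|---|
| $N$, $T$ | Numbers of clients and of communication intervals |
| $\tau_i^t$, $H$ | Iteration count of client $i$ in interval $t$, and its upper bound |
| $\rho_i^t$, $\eta_t$ | Aggregation weight and learning rate |
| $F_i$, $F$ | Local and global loss functions |
| $D$, $\Gamma$, $\sigma_i^2$ | Initial distance, non-IID degree, and noise variance |
| $\kappa$, $\gamma$ | Imbalance, and the exponent $(\kappa-1)/(\kappa+1)$ |

## 2 Preliminary

### 2.1 Time-Driven Synchronous Federated Learning

The global loss is $F=\sum_{i=1}^Np_iF_i$, where $p_i>0$ and $\sum_ip_i=1$. In interval $t=0,\dots,T-1$, client $i$ performs $\tau_i^t\in\{1,\dots,H\}$ steps with stochastic gradients $g_{i,h}^t$:
$$w_{i,0}^t=w^t,\qquad w_{i,h+1}^t=w_{i,h}^t-\eta_tg_{i,h}^t .$$
The server then uses positive weights $\rho_i^t$ to form
$$w^{t+1}=w^t+\sum_i\rho_i^t\big(w_{i,\tau_i^t}^t-w^t\big).\tag{1}$$
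The weights are *normalized* if $\sum_i\rho_i^t=1$, which is the case in [1]. The counts, weights and learning rates are arbitrary deterministic sequences.

### 2.2 Existing Bounds for the Final Model

For smooth non-convex losses and a constant learning rate, Theorem 1 of [1] states that
$$\frac{\|\nabla F(w^T)\|^2}{L^2}\le\frac{\|w^0-w^*\|^2+X+Y+Z}{1+2\eta L[1-\eta L(1+\theta)]\sum_{i,t}\rho_i^t\tau_i^t}.\tag{2}$$
Here $\theta\ge N\rho_i^t$. The term $X=\eta^3L(H-1)G^2\sum_{i,t}\rho_i^t(\tau_i^t)^2$ involves a bound $G$ on the gradients. The mini-batch term is $Y=\eta^2N\sum_{i,t}\sigma_i^2(\rho_i^t)^2\tau_i^t$, and $Z$ is linear in the squared distances between local and global minimizers. The condition $\eta L(1+\theta)\ge1$ printed in [1] makes the denominator at most one. We therefore read (2) under the reverse condition.

No such bound holds for general non-convex losses. Take $N=H=L=1$, exact gradients, and
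$$F'(w)=\min\{w,\max\{\delta,1-w\}\},\qquad \delta=\tfrac12(1+\eta)^{-T},\qquad w^0=1-\delta .$$
Then $w^*=0$, $X=Y=Z=0$ and $1-w^t=\delta(1+\eta)^t$. Hence $F'(w^T)=1/2$ for every $T$, whereas the right side of (2) tends to zero. For this reason we assume convexity.

For a single machine, last-iterate bounds are obtained by comparing the iterate with a moving reference point [12]–[14]. Refs. [15], [16] apply this idea to smooth losses, and obtain upper bounds with a power of $T$ that depends on the learning rate. Ref. [17] constructs a logarithmic lower bound from a maximum of affine functions. Ref. [18] shows that arbitrary task orders in continual regression admit no rate for the last model, which corresponds informally to $\kappa=\infty$.

Our upper bound also uses a moving reference point. We choose it through a Moreau envelope, a potential used for weakly convex problems in [19]. Our lower bound uses maxima of affine functions as in [17], and specifies them through a Gram matrix as in performance estimation [20].

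## 3 Performance Analysis of T-SFL

In this section, we first bound the error of the final model. We then show that the exponent of the bound is optimal.

### 3.1 Upper Bound

**Definition 1** (System parameters).

1. The *effective step* of client $i$ is $s_i^t=\eta_t\rho_i^t\tau_i^t/p_i$, and $a_t=\min_is_i^t$.
2. The run has *imbalance at most* $\kappa$ if $s_i^t\le\kappa a_t$ for all $i,t$. We write $\gamma=(\kappa-1)/(\kappa+1)$.

**Definition 2** (Auxiliary quantities). Let
$$W_t=1+(1+\kappa)L\sum_{u=t}^{T-1}a_u,\qquad W=W_0,$$
$$Y_t=\sum_i\sigma_i^2\Big[2\eta_t^2(\rho_i^t)^2\tau_i^t+3L\eta_t^3\rho_i^t\tau_i^t(\tau_i^t-1)\Big].$$

For normalized weights, $\sum_ip_is_i^t\in[\eta_t,\eta_tH]$, and hence
$$\eta_t/\kappa\le a_t\le\eta_tH.\tag{3}$$
Thus $W$ plays the role of the denominator in (2).

**Assumption 1.**

1. Each $F_i$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $w_i^*$.
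2. $F$ has a minimizer $w^*$ with $\|w^0-w^*\|\le D$ and $\sum_ip_i\|w^*-w_i^*\|^2\le\Gamma$.
3. Given all earlier stochastic gradients, ordered by $(t,i,h)$, the noise $g_{i,h}^t-\nabla F_i(w_{i,h}^t)$ has mean zero and second moment at most $\sigma_i^2$.

**Theorem 1.** *Let Assumption 1 hold, and let the imbalance be at most $\kappa>1$. If $\max\{\eta_tH,\kappa a_t\}\le\gamma/(20L)$ for all $t$, then*
$$\frac{\mathbb E\|\nabla F(w^T)\|^2}{4L^2}\le\frac{\mathbb EF(w^T)-F(w^*)}{2L}\le\frac{D^2}{W^{1-\gamma}}+\sum_{t=0}^{T-1}\frac{Y_t}{W_t^{1-\gamma}}+\Gamma\,(W^\gamma-1).\tag{4}$$

*Proof.* See Appendix A. ∎

The three terms come from initialization, noise and non-IID data. For normalized weights, the condition of the theorem holds whenever $\eta_t\le\gamma/(20\kappa LH)$.

The factor $W^\gamma$ is specific to the final model. Summing inequality (9) of Appendix A with $z=w^*$ bounds the $a_t$-weighted average of the losses without this factor. It also differs from the objective inconsistency of [3]. An imbalance that is constant in time only changes the weights $p_i$ of the objective being minimized, whereas the growth below is caused by changes over time.

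### 3.2 Lower Bound

Two types of clients suffice. In a given interval, a *light* client has count $\tau^-$ and weight $\rho^-$, and a *heavy* client has count $\tau^+$ and weight $\rho^+$.

**Theorem 2.** *Let $\kappa>1$ and $0<\beta<\gamma$. There are integers $N>N_0\ge1$, depending only on $\kappa$ and $\beta$, with the following property. Let $p_i=1/N$, and fix counts $\tau^\pm\le H$ and positive weights $\rho^\pm$ such that*
$$N_0\rho^-+(N-N_0)\rho^+=1,\qquad \rho^+\tau^+\ge\kappa\rho^-\tau^- .$$
*There are $c,U_0>0$, depending only on $\kappa,\beta,\tau^\pm,\rho^\pm$, such that for all learning rates $\eta_t\le1/(LH)$ with $U=L\sum_t\eta_t\ge U_0$, some schedule with exactly $N_0$ light clients in every interval admits the following instances of Assumption 1, in dimension $O(\log U)$.*

*(a) For any $D>0$, an instance with $\Gamma=0$, exact gradients, and*
$$\|\nabla F(w^T)\|^2\ge cL^2D^2U^{\beta-1}.$$

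*(b) For any $\Gamma>0$, an instance with $w^0=w^*$, exact gradients, and*
$$\|\nabla F(w^T)\|^2\ge cL^2\Gamma U^{\beta}.$$

*(c) If $\eta_t\equiv\eta$, then for any $\sigma>0$, an instance with $w^0=w^*$, $\Gamma=0$, $\sigma_i\le\sigma$, and*
$$\mathbb E\|\nabla F(w^T)\|^2\ge c\,\eta L\sigma^2U^{\beta}.$$

*Proof.* See Appendix B. ∎

In these instances, the group of light clients rotates more and more quickly. Each phase decreases the currently weighted loss by moving loss onto the light clients, and this increases the global loss. Parts (a) and (b) allow any sequence of learning rates below $1/(LH)$, so decay alone does not remove the effect.

## 4 Equalized Aggregation Algorithm

In this section, we first compare weighting rules by their exponents. We then give a rule without imbalance and analyze its convergence.

### 4.1 Optimal Aggregation Weights

Let $p_i=1/N$, $\sigma_i\le\sigma$, $\eta_t\equiv\eta$ and $U=\eta LT\ge1$. We say that a weighting rule *admits the exponent* $b$ if
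$$\mathbb E\|\nabla F(w^T)\|^2\le C\,U^{b}\Big(\frac{L^2D^2}{U}+\eta L\sigma^2+L^2\Gamma\Big)\tag{5}$$
for all $N$, all schedules and all instances of Assumption 1. The constant $C$ may depend on the rule, $H$, $N$ and $\eta L$.

**Corollary 1.**

1. *Let $\rho_i^t=\psi(\tau_i^t)/\sum_j\psi(\tau_j^t)$ with $\psi>0$. Suppose that*
$$\kappa=\frac{\max_{\tau\le H}\tau\psi(\tau)}{\min_{\tau\le H}\tau\psi(\tau)}>1,\qquad \eta\le\frac{\gamma}{20\kappa LH}.$$
*Then the smallest admitted exponent is exactly $\gamma$. It is admitted with $C$ depending only on $\kappa$ and $H$, and it cannot be lowered in any one term of (5).*
2. *Let $H\ge2$ and $\eta\le1/(LH)$. Consider any rule that computes positive normalized weights from the current counts, treats clients symmetrically, and never gives a faster client a smaller weight. It admits no exponent below $(H-1)/(H+1)$.*

*Proof.* In part 1 the imbalance is at most $\kappa$. By (3), $W$ is of order $U$ and $W_t-W_{t+1}\ge\eta L$. Hence $\sum_tW_t^{\gamma-1}\le W^\gamma/(\gamma\eta L)$. Since $Y_t\le3H\eta^2\sigma^2$, Theorem 1 gives (5) with $b=\gamma$. For the converse, apply Theorem 2 with $\tau^-$ minimizing and $\tau^+$ maximizing $\tau\psi(\tau)$. For part 2, apply it with $\kappa=H$, $\tau^-=1$ and $\tau^+=H$. ∎

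Part 2 covers the weights of [1, Corollary 1] whenever they are positive, since they increase with the iteration count. Among the rules defined by a function $\psi$, only $\psi(\tau)\propto1/\tau$ has no imbalance.

### 4.2 Proposed Algorithm

Algorithm 1 combines the normalization of [3], [4] with the linear decay studied in [13], [14], [21]. The server needs each count only at the end of its interval. When all counts equal $H$, the algorithm is ordinary Local SGD with a decaying learning rate.

> **Algorithm 1: Equalized aggregation with linear decay**
>
> **Data:** $w^0$, $T$, $H$, and a step $a\le1/(10L)$.
>
> For $t=0,\dots,T-1$:
> 1. Broadcast $w^t$ and $\eta_t=a(T-t)/(HT)$.
> 2. At the deadline, collect the local models and the counts $\tau_i^t$.
> 3. Apply (1) with $\rho_i^t=p_iH/\tau_i^t$.
>
> **Result:** $w^T$.

### 4.3 Convergence Analysis

Define
$$\nu=\frac1T\sum_{t,i}\frac{p_i^2\sigma_i^2}{\tau_i^t},\qquad\zeta^2=\sum_ip_i\|\nabla F_i(w^*)\|^2\le L^2\Gamma,\qquad V=2\zeta^2+\frac1H\sum_ip_i\sigma_i^2 .$$

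**Theorem 3.** *Under Assumption 1, for every schedule, Algorithm 1 satisfies*
$$\mathbb EF(w^T)-F(w^*)\le e\Big(\frac{2D^2}{aT}+4a\nu+6La^2V\Big).\tag{6}$$
*With $a=\min\{1/(10L),\,D/\sqrt{\nu T},\,(D^2/(LVT))^{1/3}\}$, this gives*
$$\frac{\mathbb E\|\nabla F(w^T)\|^2}{2L}\le\mathbb EF(w^T)-F(w^*)\le55\Big(\frac{LD^2}{T}+D\sqrt{\frac\nu T}+\frac{(LVD^4)^{1/3}}{T^{2/3}}\Big).\tag{7}$$

*Proof.* See Appendix C. ∎

Upper bounds may replace $\nu$ and $V$ throughout. Every term of (7) vanishes as $T$ grows, whatever the fluctuations in speed. For equal counts, (7) is the rate proved for averaged iterates in [7], [8]. The theorem concerns local training, and we do not claim that (7) is optimal among all distributed algorithms.

## 5 Numerical Examples

Table 2 evaluates Corollary 1 for two common rules. The entries are worst-case exponents obtained from the theorems, and no experiments were run.

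**Table 2. Worst-case behavior of $\mathbb E\|\nabla F(w^T)\|^2$ at a small constant learning rate**

| Weights | $H$ | $\kappa$ | Initial term | Noise and non-IID terms |
|---|---|---|---|---|
| Uniform (*FedAvg*) | 2 | 2 | $T^{-2/3}$ | $T^{1/3}$ |
| Uniform (*FedAvg*) | 4 | 4 | $T^{-2/5}$ | $T^{3/5}$ |
| Proportional to $\tau_i^t$ | 2 | 4 | $T^{-2/5}$ | $T^{3/5}$ |
| Proportional to $\tau_i^t$ | 4 | 16 | $T^{-2/17}$ | $T^{15/17}$ |

Even clients that switch between one and two local iterations can make the final error of *FedAvg* grow polynomially.

## 6 Conclusion

We have determined the worst-case exponent of the final model of T-SFL on smooth convex losses. An imbalance $\kappa$ costs a factor with exponent exactly $(\kappa-1)/(\kappa+1)$, and equalized aggregation with linear decay removes this cost.

Several questions remain. First, our lower bound approaches the exponent as the number of clients grows, and the exact exponent for a small fixed $N$ is open. Second, our schedules are adversarial, and independent random speeds may behave better. Third, we have not analyzed rules that assign zero weights, such as the random selection step of [1].

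## Appendix A. Proof of Theorem 1

Write $\phi=F-F(w^*)$, and let $\mathbb E_t$ denote expectation given the history before interval $t$. We use two standard facts about a convex $L$-smooth function $f$. A gradient step with learning rate at most $1/L$ is nonexpansive. Moreover,
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac1{2L}\|\nabla f(z)-\nabla f(x)\|^2,\tag{8}$$
which implies $\|\nabla f\|^2\le2L(f-\min f)$.

**Lemma 1.** *Fix an interval, drop its index, and write $w=w^t$. If $\eta\le1/L$ and all $s_i\le1/(4L)$, then every $z$ determined by $w$ satisfies*
$$\begin{aligned}\mathbb E_t\|w^{t+1}-z\|^2\le{}&\|w-z\|^2+Y_t+4\Big\|\sum_ip_is_i\nabla F_i(w)\Big\|^2\\&+\sum_ip_is_i\Big[2F_i(z)-2F_i(w)-\frac{\|\nabla F_i(w)-\nabla F_i(z)\|^2}{2L}+3L\eta^2\tau_i^2\|\nabla F_i(w)\|^2\Big].\end{aligned}$$

*Proof.* Let $\hat w_{i,h}$ be the noiseless local iterates started at $w$. Nonexpansiveness gives $\mathbb E_t\|w_{i,h}-\hat w_{i,h}\|^2\le h\eta^2\sigma_i^2$ and $\|\hat w_{i,h}-w\|\le h\eta\|\nabla F_i(w)\|$. Therefore
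$$\delta_i:=\frac1{\tau_i}\sum_{h<\tau_i}\mathbb E_t\|w_{i,h}-w\|^2\le\eta^2\tau_i^2\|\nabla F_i(w)\|^2+\eta^2(\tau_i-1)\sigma_i^2 .$$
Put $d=\sum_i(p_is_i/\tau_i)\sum_{h<\tau_i}\nabla F_i(w_{i,h})$. The noise terms are centered and orthogonal, so
$$\mathbb E_t\|w^{t+1}-z\|^2\le\|w-z\|^2-2\mathbb E_t\langle d,w-z\rangle+2\mathbb E_t\|d\|^2+2\eta^2\sum_i\rho_i^2\tau_i\sigma_i^2 .$$
For any $x$, smoothness and (8) give
$$\begin{aligned}\langle\nabla F_i(x),w-z\rangle&\ge F_i(w)-F_i(z)-\tfrac L2\|x-w\|^2+\tfrac1{2L}\|\nabla F_i(x)-\nabla F_i(z)\|^2\\&\ge F_i(w)-F_i(z)-L\|x-w\|^2+\tfrac1{4L}\|\nabla F_i(w)-\nabla F_i(z)\|^2 .\end{aligned}$$
Apply this with $x=w_{i,h}$. Next, Jensen's inequality and $4Ls_i\le1$ give
$$2\mathbb E_t\|d\|^2\le4\Big\|\sum_ip_is_i\nabla F_i(w)\Big\|^2+L\sum_ip_is_i\delta_i .$$
The drift terms total $3L\sum_ip_is_i\delta_i$. Substituting the bound on $\delta_i$ proves the lemma. ∎

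**Lemma 2.** *Let $0\le A_t\le B_t$ and $E_t$ be deterministic. Suppose that every $z$ determined by $w^t$ satisfies*
$$\mathbb E_t\|w^{t+1}-z\|^2\le\|w^t-z\|^2-2A_t\phi(w^t)+2B_t\phi(z)+E_t.\tag{9}$$
*Define*
$$\Lambda_t=\frac1L+\sum_{u=t}^{T-1}(A_u+B_u),\qquad P_t=\mathbb E\min_z\big\{2\Lambda_t\phi(z)+\|w^t-z\|^2\big\}.$$
*Then $P_0\le D^2$, $\mathbb E\phi(w^T)\le LP_T$, and*
$$P_{t+1}\le(1-2A_t/\Lambda_t)P_t+E_t .$$

*Proof.* Taking $z=w^*$ gives $P_0\le D^2$. For any $w$ and $z$, smoothness gives
$$\phi(w)\le\phi(z)+\tfrac1{2L}\|\nabla F(z)\|^2+L\|w-z\|^2\le2\phi(z)+L\|w-z\|^2 .$$
Since $\Lambda_T=1/L$, the second claim follows.

Let $z$ attain the minimum at time $t$. Then $\nabla F(z)=(w^t-z)/\Lambda_t$, and convexity yields $\phi(w^t)\ge\phi(z)+\|w^t-z\|^2/\Lambda_t$. Using the same $z$ at time $t+1$ and applying (9), we obtain
$$P_{t+1}\le\mathbb E\Big[2(\Lambda_{t+1}+B_t-A_t)\phi(z)+\Big(1-\frac{2A_t}{\Lambda_t}\Big)\|w^t-z\|^2\Big]+E_t .$$
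The identity $\Lambda_{t+1}+B_t-A_t=\Lambda_t-2A_t$ completes the proof. ∎

We now prove the theorem. Put $\phi_i=F_i-F_i(w_i^*)\ge0$. In Lemma 1, bound the squared sum by $\sum_ip_is_i^2\|\nabla F_i(w)\|^2$ and move it inside the bracket. The hypothesis gives $4Ls_i+3(\eta L\tau_i)^2\le\gamma/4$. The gradient terms in the bracket are therefore at most
$$\begin{aligned}\frac{\gamma}{4L}\|\nabla F_i(w)\|^2-\frac{\|\nabla F_i(w)-\nabla F_i(z)\|^2}{2L}&\le\frac\gamma{2L}\min\big\{\|\nabla F_i(w)\|^2,\|\nabla F_i(z)\|^2\big\}\\&\le\gamma\min\{\phi_i(w),\phi_i(z)\}.\end{aligned}$$
We have $\gamma s_i\le(\kappa-1)a_t=(\kappa a_t-s_i)+(s_i-a_t)$, and both summands are nonnegative. Hence
$$s_i\big[2\phi_i(z)-2\phi_i(w)+\gamma\min\{\phi_i(w),\phi_i(z)\}\big]\le2\kappa a_t\phi_i(z)-2a_t\phi_i(w).$$
Also, $\sum_ip_i\phi_i=\phi+\sum_ip_i\phi_i(w^*)$, and the last sum is at most $L\Gamma/2$. Thus (9) holds with
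$$A_t=a_t,\qquad B_t=\kappa a_t,\qquad E_t=Y_t+\gamma\Gamma(W_t-W_{t+1}),$$
and $L\Lambda_t=W_t$.

Let $x=(W_t-W_{t+1})/W_t$. Since $W_t\le1+W_{t+1}$,
$$1-\frac{2A_t}{\Lambda_t}=1-(1-\gamma)x\le(1+x)^{\gamma-1}\le\Big(\frac{1+W_{t+1}}{1+W_t}\Big)^{1-\gamma}.$$
These factors telescope, and $W_T=1$. Lemma 2 therefore gives
$$P_T\le2D^2W^{\gamma-1}+2\sum_tE_tW_t^{\gamma-1}.$$
Concavity gives $\gamma(W_t-W_{t+1})W_t^{\gamma-1}\le W_t^\gamma-W_{t+1}^\gamma$. Summing over $t$ and using $\mathbb E\phi(w^T)\le LP_T$ proves (4). ∎

## Appendix B. Proof of Theorem 2

By rescaling the losses and learning rates, we may take $L=1$. Replacing each $F_i(w)$ by $\mu^2F_i(w/\mu)$ multiplies distances and gradients by $\mu$, and the noise can be scaled in the same way. It therefore suffices to construct each instance at one scale.

Put $\kappa'=\rho^+\tau^+/(\rho^-\tau^-)\ge\kappa$. The positive constants $c,C,C_1,C_2,C_3$ depend only on $\kappa,\beta,\tau^\pm,\rho^\pm$. The values of $c$ and $C$ may change from line to line.

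### B.1 A Positive Definite Sequence

For an integer $m\ge2$, put $r=1-1/m$, $d=(\kappa-1)m$ and $M=\kappa m+1$. The inequality $\beta<\gamma$ is equivalent to $\kappa-1>2\kappa\beta/(1+\beta)$. We can thus fix $m$ so large that
$$d(1+r)>\frac{4\beta M}{1+\beta},\qquad dr>\beta M.\tag{10}$$
For $\varepsilon>0$ and an integer $J\ge2$, define
$$\lambda_n=(M-dr^n)e^{-\beta\varepsilon n}\quad(0\le n\le J),\qquad\lambda_n=-1/J\quad(n>J).$$
In particular, $\lambda_0=m+1$. For $n\ge0$, also define
$$R_n=(\lambda_{n+1}-\lambda_n)e^{-(1-\beta)\varepsilon n/2},\qquad\lambda_{-n}=m+1-\sum_{l=1}^n(\lambda_{l+1}-\lambda_l)e^{-(1-\beta)\varepsilon l}.$$
We claim that $\varepsilon$ and $J$ can be chosen, depending only on $\kappa$ and $\beta$, so that
$$\min_\omega\sum_{n\in\mathbb Z}R_{|n|}e^{\mathrm in\omega}>0,\qquad\lambda_{-n}\le m+1\ \ (n\ge1),\qquad e^{\beta\varepsilon J}\ge2(m+1).\tag{11}$$

First take $J=\infty$. Set $\alpha_1=d(1-re^{-\beta\varepsilon})$, $\alpha_2=M(1-e^{-\beta\varepsilon})$ and $q=e^{-(1+\beta)\varepsilon/2}$. Then $R_n=(\alpha_1r^n-\alpha_2)q^n$. The Fourier series in (11) equals $\alpha_1\Pi_{rq}(\omega)-\alpha_2\Pi_q(\omega)$, where
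$$\Pi_x(\omega)=\sum_{n\in\mathbb Z}x^{|n|}e^{\mathrm in\omega}=\frac{1+x}{1-x}\Big(1+\frac{2x(1-\cos\omega)}{(1-x)^2}\Big)^{-1}.$$
The ratio $\Pi_q/\Pi_{rq}$ is largest at $\omega=0$, so positivity needs to be checked only there. As $\varepsilon\to0$, the value at zero tends to $d(1+r)-4\beta M/(1+\beta)$, which is positive by (10).

The summands defining $\lambda_{-n}$ are $(\alpha_1r^l-\alpha_2)e^{-\varepsilon l}$. They change sign at most once, from positive to negative. Their total tends to $dr-\beta M>0$ as $\varepsilon\to0$. Fix $\varepsilon$ so small that this total and the Fourier series are both positive. All partial sums are then nonnegative.

Now take $J$ finite. As $J\to\infty$, the Fourier series converges uniformly to the one above. The partial sums with $n<J$ are unchanged. Those with $n\ge J$ share one value, which converges to the positive total. Hence (11) holds for large $J$.

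### B.2 The Reference Path

Let $K\ge1$ and $\Delta_K>0$ be parameters, to be chosen in B.5. No constant introduced before that choice depends on them. For $-J\le k\le K$, put
$$f_k=e^{\beta\varepsilon k},\qquad\Delta_k=\Delta_Ke^{\varepsilon(K-k)},\qquad G_k=\sqrt{f_k/\Delta_k}.$$
The eigenvalues of the Toeplitz matrix $(R_{|k-j|})_{-J<j,k\le K}$ lie between the extreme values of its Fourier series, and hence in $[c,C]$. It is therefore the Gram matrix of a basis $(u_k)_{-J<k\le K}$ of $\mathbb R^{K+J}$. Define
$$g_k=G_ku_k,\qquad v_{-J}=0,\qquad v_k=v_{k-1}-\Delta_kg_k .$$
For $1\le k\le K$, let $\ell_k(w)=(m+1)f_k+\langle g_k,w-v_k\rangle$. Then
$$\ell_k(v_{j-1})-\ell_k(v_j)=\Delta_j\langle g_k,g_j\rangle=f_k\,e^{(1-\beta)\varepsilon(k-j)/2}R_{|k-j|}.$$
Summing these differences outward from $v_k$ gives
$$\ell_k(v_j)=\lambda_{k-j}f_k\qquad(-J\le j\le K).\tag{12}$$

### B.3 The Losses

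We construct $N'=m+J$ functions, indexed by $i\in\mathbb Z/N'\mathbb Z$. Let $S_k=\{k,\dots,k+m-1\}$ modulo $N'$. Put $\omega_i^k=1$ for $i\in S_k$, and $\omega_i^k=\kappa'$ otherwise. The sum $\Omega=\sum_i\omega_i^k=m+\kappa'J$ does not depend on $k$.

With $\chi=(\kappa-1)/(\kappa'-1)\in(0,1]$, the intended value of function $i$ at $v_j$ is
$$x_{i,j}=f_j\Big(\chi\,\mathbf 1[i\in S_j]+\frac{m+1-\chi m}{\Omega}\Big)\in[f_j/\Omega,\,2f_j].$$
The weighted sums of these values are
$$X_{k,j}=\sum_i\omega_i^kx_{i,j}=\big(m+1+(\kappa-1)|S_j\setminus S_k|\big)f_j .$$
The points $v_j$ form an affine basis. We can thus define affine functions $\ell_{i,k}$, for $1\le k\le K$, by
$$\ell_{i,k}(v_j)=\begin{cases}x_{i,j}-\big(X_{k,j}-\ell_k(v_j)\big)/\Omega,&|j-k|\le J,\\ \ell_k(v_j)/\Omega,&|j-k|>J.\end{cases}$$
Write $g_{i,k}=\nabla\ell_{i,k}$. We claim that
$$\sum_i\omega_i^kg_{i,k}=g_k,\qquad\|g_{i,k}\|\le CG_k,\tag{13}$$
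and that
$$\begin{aligned}\ell_{i,k}(v_j)&=x_{i,j}&&\text{if }j\in\{k-1,k\},\\ \ell_{i,k}(v_j)&\le x_{i,j}-c\max\{f_j,f_k\}&&\text{otherwise}.\end{aligned}\tag{14}$$

The identity in (13) holds because $\sum_i\omega_i^k\ell_{i,k}$ and $\ell_k$ agree at every $v_j$. For the norm bound, note that
$$\langle g_{i,k},u_j\rangle=\frac{\ell_{i,k}(v_{j-1})-\ell_{i,k}(v_j)}{\sqrt{f_j\Delta_j}}.$$
This vanishes for $|j-k|>J+1$, and has absolute value at most $CG_k$ otherwise. The lower bound on the eigenvalues of the Gram matrix now gives $\|g_{i,k}\|\le CG_k$.

To prove (14), we use (11) and (12) in four cases.

- If $n=k-j\in[0,J]$, then $|S_j\setminus S_k|=\min\{n,m\}$, and
$$X_{k,j}-\ell_k(v_j)=(\kappa-1)\big(\min\{n,m\}-m(1-r^n)\big)f_j .$$
This is zero for $n\le1$ and positive for $n\ge2$.
- If $1\le j-k\le J$, then $X_{k,j}-\ell_k(v_j)\ge(m+1)(f_j-f_k)\ge cf_j$.
- If $k-j>J$, then $\ell_{i,k}(v_j)=-f_k/(J\Omega)$.
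- If $j-k>J$, then $\ell_{i,k}(v_j)\le(m+1)f_k/\Omega\le f_j/(2\Omega)$.

Now define
$$\bar F_i=\max\{0,\ell_{i,1},\dots,\ell_{i,K}\},\qquad F_i(w)=\min_z\big\{\bar F_i(z)+\tfrac12\|w-z\|^2\big\}.$$
As a Moreau envelope, $F_i$ is convex and $1$-smooth. It satisfies $\nabla F_i(w)=g$ whenever $g\in\partial\bar F_i(w-g)$. By the third case above, all the $F_i$ attain their minimum value $0$ at $v_{-J}=0$.

Set $N=2N'+4$ and $N_0=2m+2$. Each $F_i$ is given to two twin clients with the same schedule. The four remaining clients have zero loss. Two of them are always light, and two are always heavy.

### B.4 The Run Follows the Path

Put $b_t=2\eta_t\rho^-\tau^-\le1$ and $\vartheta_t=\sum_{u<t}b_u$. We will arrange that $\sum_{k=1}^K\Delta_k=\vartheta_T$. Divide $[0,\vartheta_T)$ into consecutive half-open phases of lengths $\Delta_1,\dots,\Delta_K$. Let $\bar w(\vartheta)$ move from $v_{k-1}$ to $v_k$ with velocity $-g_k$ during phase $k$. If $\vartheta_t$ lies in phase $k$, the twins indexed by $S_k$ are light in interval $t$, and the other twins are heavy.

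Call a time *regular* if it is at least $C_1$ away from both ends of its phase. We claim that, if $C_1\ge1$ is large enough and $\Delta_K\ge2C_1$, then every regular time $\vartheta$ of phase $k$ satisfies
$$\nabla F_i\big(\bar w(\vartheta)-\xi g_{i,k}\big)=g_{i,k}\qquad(0\le\xi\le1).\tag{15}$$
It suffices to show that $\ell_{i,k}$ attains the maximum defining $\bar F_i$ at $\bar w(\vartheta)-(1+\xi)g_{i,k}$. We compare it with the other pieces, using (13) and (14).

- Consider the zero piece, or $\ell_{i,k'}$ with $k'\le k+1$ and $k'\ne k$. The lead of $\ell_{i,k}$ is nonnegative at both $v_{k-1}$ and $v_k$, and is at least $cf_k$ at one of them. At $\bar w(\vartheta)$ it is thus at least $cC_1f_k/\Delta_k$. The shift changes it by at most $CG_k^2=Cf_k/\Delta_k$.
- For $k'\ge k+2$, the lead is at least $cf_{k'}$ at both points. The shift changes it by at most $CG_{k'}^2\le Cf_{k'}/C_1$.

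A large $C_1$ therefore gives (15).

Let $\Phi_t$ be the map $w^t\mapsto w^{t+1}$ with exact gradients. It is a convex combination of compositions of gradient steps, so it is nonexpansive. If $\vartheta_t$ is regular, then (13), (15) and $\eta_tH\le1$ give
$$\Phi_t(\bar w(\vartheta_t))=\bar w(\vartheta_t)-b_tg_k=\bar w(\vartheta_{t+1}).$$

Every point of the path in phase $k$ is within $CG_k$ of a point reached at a regular time of that phase. By smoothness,
$$\|\nabla F_i(\bar w(\vartheta))\|\le CG_k\quad\text{throughout phase }k.\tag{16}$$
Gradient norms do not increase along exact local steps. Hence, at an irregular time $\vartheta_t$ of phase $k$,
$$\|\Phi_t(\bar w(\vartheta_t))-\bar w(\vartheta_{t+1})\|\le Cb_tG_k .$$
The $b_t$ of the irregular times in one phase sum to at most $2(C_1+1)$. By nonexpansiveness, the run started at $w^0=v_0$ satisfies
$$\|w^t-\bar w(\vartheta_t)\|\le C\sum_{k=1}^KG_k\le CG_K\qquad(0\le t\le T).\tag{17}$$

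### B.5 Proof of (a)

We have $\sum_ix_{i,j}=m'f_j$ for a constant $m'>0$. Also, $F_i\le\bar F_i$ and $F_i\ge\ell_{i,K}-\frac12\|g_{i,K}\|^2$. By (13), (14) and (17),
$$\sum_iF_i(w^T)\ge m'f_K-\frac{Cf_K}{\Delta_K},\qquad\sum_iF_i(v_{K-1})\le m'e^{-\beta\varepsilon}f_K .$$
Thus there is $C_2\ge2C_1$ such that $\Delta_K\ge C_2$ implies $F(w^T)-F(v_{K-1})\ge cf_K$. Since $\|w^T-v_{K-1}\|\le C\Delta_KG_K$, convexity gives
$$\|\nabla F(w^T)\|\ge\frac{cf_K}{\Delta_KG_K}=cG_K .$$

The total time $\vartheta_T$ is a constant multiple of $U$. For large $U$, let $K$ be the largest integer with $C_2\sum_{j=0}^{K-1}e^{\varepsilon j}\le\vartheta_T$. Choose $\Delta_K$ so that $\sum_{k=1}^K\Delta_k=\vartheta_T$. Then $C_2\le\Delta_K\le(1+e^\varepsilon)C_2$. Consequently, $e^{\varepsilon K}$ is of order $U$ and $G_K^2$ is of order $U^\beta$.

The edge lengths satisfy $\|v_k-v_{k-1}\|\le C\sqrt{f_k\Delta_k}$, and these bounds decrease geometrically from $C\sqrt U$. Together with (17), this gives
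$$\max_t\|w^t\|^2\le CU,\qquad\|\nabla F(w^T)\|^2\ge cU^\beta.\tag{18}$$
Since $w^*=w_i^*=0$, part (a) follows by scaling.

All gradients in this instance have norm at most $CG_K$. For uniform weights, $\tau^-=1$, $\tau^+=H\ge2$ and a small constant $\eta$, the right side of (2) is thus at most $C+C\eta^2G_K^2$. For small $\eta$ and large $T$, this is less than $\|\nabla F(w^T)\|^2$. So (2) also fails for convex losses.

### B.6 Proof of (b)

Let $\bar g=\sum_i\nabla F_i(v_0)$, where the sum is over the $N'$ functions. By (16), $\|\bar g\|\le CG_1\le C/\sqrt U$. Assign to the always-light pair and the always-heavy pair, respectively, the affine functions
$$\bar F_{\mathrm{light}}(w)=-\frac{\kappa'}{\kappa'-1}\langle\bar g,w-v_0\rangle,\qquad\bar F_{\mathrm{heavy}}(w)=\frac1{\kappa'-1}\langle\bar g,w-v_0\rangle .$$
Their contributions to (1) cancel, while their gradients sum to $-\bar g$. By (18), both functions are bounded by a constant at their local iterates along the run of (a), and at the proximal points of those iterates.

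Add one coordinate $y$. For each of the $N'+2$ functions $\bar F_i$, give its two twins the Moreau envelopes of
$$\max\{0,\ \bar F_i(w)+C_3+y\}\qquad\text{and}\qquad\max\{0,\ \bar F_i(w)+C_3-y\}.$$
Without the truncation at zero, the proximal point of $(w,y)$ would be $(z,y\mp1)$, where $z$ is the proximal point of $w$ for $\bar F_i$. If $|y|\le1$ and $\bar F_i(z)\ge2-C_3$, the untruncated function is nonnegative there. The truncation then leaves the proximal point unchanged, and the gradient of the envelope is $(w-z,\pm1)$.

Choose $C_3\ge2$ so that the condition on $z$ holds at all local iterates along the run of (a). Start at $(v_0,0)$. Within an interval, $|y|\le\eta_tH\le1$, and the movements of twins in $y$ cancel at aggregation. By induction, the global iterates are $(w^t,0)$, with $w^t$ as in (a).

The gradients at $(v_0,0)$ sum to zero, so the run starts at a global minimizer. Since $\bar F_i(v_0)\le2$, each client has a minimizer at $(v_0,\mp(C_3+2))$. We may thus take $\Gamma=(C_3+2)^2$. The final gradient has norm
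$$\frac2N\Big\|\sum_i\nabla F_i(w^T)-\bar g\Big\|\ge cU^{\beta/2}$$
for large $U$. Scaling proves (b).

### B.7 Proof of (c)

Use the losses of (a), and denote the run of (a) by $\hat w^t$. Start instead at $w^*=0$, where all exact gradients vanish. Fix an always-light client. In interval $t$, if no perturbation has occurred yet, add $\pm\hat w^{t+1}/(\eta\rho^-)$ to its last local gradient, with probability $1/(2T)$ for each sign. All other gradients are exact.

This noise depends on the history, which Assumption 1 allows. It is conditionally centered. By (18) and $U=\eta T$, its variance is at most $CU/(\eta^2T)=C/\eta$.

A perturbation with the minus sign occurs with probability $\frac12\big(1-(1-1/T)^T\big)\ge\frac14$. The global model then jumps to $\hat w^{t+1}$ and follows the run of (a) to the end. Hence $\mathbb E\|\nabla F(w^T)\|^2\ge cU^\beta$ with $\sigma^2=C/\eta$. Scaling proves (c). ∎

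## Appendix C. Proof of Theorem 3

In Algorithm 1, $s_i^t=a_t=a(T-t)/T$ and $\eta_t\tau_i^t\le a_t$ for all $i$. Inequality (8) gives
$$\|\nabla F(w)\|^2\le2L\phi(w),\qquad\sum_ip_i\|\nabla F_i(w)\|^2\le2\zeta^2+4L\phi(w).$$
Insert these into Lemma 1, and drop its negative squared term. Since $8La_t^2+12L^2a_t^3\le10La_t^2$, inequality (9) holds with
$$A_t=a_t-5La_t^2\ge0,\qquad B_t=a_t,\qquad E_t=2a_t^2\sum_i\frac{p_i^2\sigma_i^2}{\tau_i^t}+3La_t^3V .$$
Put $Q_t=P_t/\Lambda_t$. Lemma 2 gives $\mathbb E\phi(w^T)\le Q_T$ and
$$Q_{t+1}\le\Big(1+\frac{5La_t^2}{\Lambda_{t+1}}\Big)Q_t+\frac{E_t}{\Lambda_{t+1}} .$$
Because $a_t\le1/L$,
$$\Lambda_{t+1}\ge\sum_{u=t}^{T-1}a_u\ge\frac{a(T-t)^2}{2T},\qquad\text{and hence}\qquad\frac{a_t^2}{\Lambda_{t+1}}\le\frac{2a}T .$$
The product of all the factors in the recursion is therefore at most $\exp(10La)\le e$. Moreover, $Q_0\le2D^2/(aT)$ and $\sum_tE_t/\Lambda_{t+1}\le4a\nu+6La^2V$. This proves (6).

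For the stated choice of $a$, we have $1/a\le10L+\sqrt{\nu T}/D+(LVT/D^2)^{1/3}$. The right side of (6) is then at most
$$e\Big(\frac{20LD^2}T+6D\sqrt{\frac\nu T}+\frac{8(LVD^4)^{1/3}}{T^{2/3}}\Big),$$
which gives (7). ∎
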